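\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{booktabs}
\usepackage[sort,compress]{cite}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ua}{\underline{\alpha}}
\newcommand{\oa}{\overline{\alpha}}
\newcommand{\us}{\underline{\sigma}}
\DeclareMathOperator*{\argmin}{arg\,min}
\allowdisplaybreaks

\title{Online Learning for Predictive Control with Minimax Optimal Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax dynamic regret for predictive control of an unknown stable linear system with noisy state measurements, time varying costs and a preview of fixed length. Muthirayan, Yuan, Kalathil and Khargonekar proved an $\mathcal{O}(T^{2/3})$ bound for this problem. We show that the optimal rate depends on the regularity of the costs and on the bias of the noise. With zero-mean noise it is $\Theta(\sqrt{T\log T})$ for Lipschitz costs and $\Theta(\log T)$ for smooth costs. With arbitrary bounded noise it is $\Theta(T^{2/3})$ for Lipschitz costs and $\Theta(\sqrt{T})$ for smooth costs. These are special cases of one formula, for which we prove upper and lower bounds that match up to constants. Our two Model Predictive Control (MPC) algorithms need neither convexity nor controllability, and the stability assumption is imposed on the true system only. The ratio $\gamma$ of the constants in that assumption, previously required to be below $2$, may be arbitrary. Any preview longer than $\gamma$ suffices, and a preview shorter than $\gamma$ can force linear regret.
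\end{abstract}

\section{Introduction}

A predictive controller uses a model of the plant and a forecast of the next few costs to choose its input. When the model has to be learned during operation, the price of learning can be measured by the \textit{dynamic regret}, which is the cost incurred in excess of that of the best input sequence for the true plant.

Muthirayan, Yuan, Kalathil and Khargonekar \cite{source} studied this quantity for a stable linear system observed in bounded noise, with locally Lipschitz costs and a preview of $M$ steps. They use the stability assumption of \cite{grimm}: for some function $\sigma$, the stage cost is at least $\ua\sigma(x)$ and the optimal $M$-step cost is at most $\oa\sigma(x)$. Write $\gamma=\oa/\ua$. They prove $\mathcal{O}(T^{2/3})$ regret for a certainty equivalent controller if the \emph{estimated} model satisfies this assumption. If only the true model satisfies it, they prove the same bound for an optimistic controller, provided $\gamma<2$. Both results need controllability and $M>\gamma^2+1$, and no lower bound is given. This paper answers two questions that their work leaves open: \textit{what is the optimal regret, and how much preview does it take?}

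\textbf{Related work:} The closest work is \cite{source}. Lale et al.\ \cite{lale} obtain $\widetilde{\mathcal O}(T^{2/3})$ regret relative to an MPC oracle that knows the model, assuming that this oracle is robustly stabilizing. A square-root rate against the same kind of benchmark is reported in \cite{falcon} under further assumptions. Zhou and Tzoumas \cite{zhou} prove an $\mathcal{O}(T^{3/4})$ bound for a class of nonlinear systems. Lin et al.\ \cite{lin} bound the regret of MPC in terms of given prediction errors. K\"ohler \cite{kohler} treats adaptive setpoint tracking for constrained nonlinear systems. His bound is proportional to the energy of the measurement noise, so it is linear in $T$ when the noise persists.

Fast rates are known for convex costs when the benchmark is a fixed linear feedback policy. Square-root regret is attainable with stochastic disturbances \cite{cassel}, and with adversarial disturbances if the costs are smooth and strongly convex \cite{simchowitz}. The latter result, like \cite{mania}, uses the fact that a smooth cost is only quadratically sensitive to model error, and we use this principle too. Minimax rates for adaptive LQG control are studied in \cite{liuLQG}. These results do not cover nonconvex costs or the comparison with the best input sequence.

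\textbf{MPC:} The argument that an optimal plan must contain a cheap stage is from \cite{grimm}. Gr\"une et al.\ \cite{grune} showed, for a known model, that applying several inputs of each plan shortens the horizon needed for stability. Our planning rule combines these two ideas. The effect of a fixed model error on MPC without terminal conditions is analyzed in \cite{liuCE} for strongly convex costs and a known equilibrium.

\textbf{Main Contributions:} Let $p\in[1,2]$ describe the regularity of the costs, with $p=1$ for Lipschitz costs and $p=2$ for smooth costs. Let $\nu$ bound the conditional mean of the noise. We prove that the minimax regret has order
\begin{equation}
\label{eq:rate}
\mathcal{R}(T,p,\nu)=T^{1-\frac p2}(\log T)^{\frac p2}+\min\big\{T\nu^p,\;T^{\frac{2}{2+p}}\big\}.
\end{equation}
Table \ref{tab:rates} lists the four extreme cases. In three of them we improve the rate of \cite{source} by a polynomial factor. In the fourth we prove that the exponent $2/3$ cannot be improved, and we attain it without the condition $\gamma<2$, without controllability and without optimism. In all cases the preview requirement drops from $M>\gamma^2+1$ to $M>\gamma$, and we show that $M<\gamma$ is not enough.

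\begin{table}[h]
\centering
\caption{Minimax regret. The bound of \cite{source} is $\mathcal{O}(T^{2/3})$ in every cell.}
\label{tab:rates}
\begin{tabular}{lcc}
\toprule
 & Lipschitz costs & Smooth costs\\
\midrule
Bounded noise & $\Theta(T^{2/3})$ & $\Theta(\sqrt T)$\\
Bounded zero-mean noise & $\Theta(\sqrt{T\log T})$ & $\Theta(\log T)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Notation}
The Euclidean norm and its operator norm are written $\norm{\cdot}$, the Frobenius norm $\norm{\cdot}_F$, and the pseudoinverse $\Gamma^+$. For time indices, $[a,b]$ is a set of integers and $x_{a:b}=(x_a,\dots,x_b)$. Coordinate $j$ of $x$ is $x[j]$. The letter $C$ denotes constants that may change from line to line. They depend on $n,m,M$, on the bounds in Assumptions \ref{as:system} and \ref{as:stability}, and on the design constants \eqref{eq:design}. They never depend on $T$, $\delta$ or $\nu$. Ties are broken by a fixed measurable rule.

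\section{Problem Formulation and Preliminaries}

\subsection{Problem Statement}

As in \cite{source}, the plant and the measurements are
\begin{equation}
\label{eq:system}
x_{t+1}=A^\star x_t+B^\star u_t,\qquad y_t=x_t+\epsilon_t,
\end{equation}
with $x_t\in\mathbb{R}^n$ and $u_t\in\mathbb{R}^m$. The parameter $\theta^\star=[A^\star,B^\star]$ and the initial state $x_1$ are unknown. The costs $c_1,c_2,\dots$ are fixed in advance. A policy $\pi$ chooses $u_t$, possibly at random, from $y_{1:t}$, $u_{1:t-1}$ and $c_{1:t+M-1}$. Its cost and its dynamic regret are
\begin{equation*}
J_T(\pi)=\sum_{t=1}^Tc_t(x_t,u_t),\qquad R_T(\pi)=J_T(\pi)-J_T^\star,
\end{equation*}
where $J^\star_T$ is the infimum of the cost over all input sequences.

\begin{assumption}[System model]
\label{as:system}
$(i)$ $\theta^\star$ lies in a known compact set $\Theta$. There are $S,c_\rho>0$ and $\lambda\in(0,1)$ such that $\norm{x_1}\le S$, and every $\theta=[A,B]\in\Theta$ satisfies $\norm{\theta}_F\le S$ and $\norm{A^k}\le c_\rho\lambda^k$ for all $k\ge0$.\\
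$(ii)$ The noise process does not depend on the inputs or on the random choices of the policy. Almost surely, $\norm{\epsilon_t}\le\epsilon_c$ and $\norm{\E[\epsilon_t\mid\epsilon_{1:t-1}]}\le\nu$, where $\nu\in[0,\epsilon_c]$.\\
$(iii)$ The costs are continuous and nonnegative. There are $p\in[1,2]$ and a function $L$ such that, for all $t$ and all $x,x',u$ of norm at most $R$, we have $c_t(x,u)\le L(R)$ and
\begin{equation*}
|c_t(x,u)^{1/p}-c_t(x',u)^{1/p}|\le L(R)\norm{x-x'}.
\end{equation*}
\end{assumption}

The setting of \cite{source} is $p=1$ and $\nu=\epsilon_c$, which allows every bounded noise sequence fixed in advance. The decay constants of $A^\star$ are also known there, so $(i)$ amounts to deleting from $\Theta$ the models that violate them. The independence in $(ii)$ is required by the identification result \cite{hazan} on which \cite{source} relies.

\begin{remark}
Smooth costs satisfy the Lipschitz condition in $(iii)$ with $p=2$. Suppose that $g=\nabla_xc_t$ is bounded by $\beta$ and is $\beta$-Lipschitz in $x$, for $\norm{x}\le R+1$ and $\norm{u}\le R$. For $\norm{x}\le R$ we get $0\le c_t(x-g/\beta,u)\le c_t(x,u)-\norm{g}^2/(2\beta)$. Hence $\sqrt{c_t+a}$ is $\sqrt{\beta/2}$-Lipschitz in $x$ for every $a>0$, and so is $\sqrt{c_t}$. In particular, all three cost functions in the experiments of \cite{source} have $p=2$.
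\end{remark}

\subsection{Model Predictive Control: Preliminaries}

For $\theta=[A,B]$ and an input bound $U$, let
\begin{align}
V^U_t(x;\theta)=&\min_{\bar u_{t:t+M-1}}\ \sum_{k=t}^{t+M-1}c_k(\bar x_k,\bar u_k)\label{eq:V}\\
\text{s.t. }&\bar x_t=x,\ \ \bar x_{k+1}=A\bar x_k+B\bar u_k,\ \ \norm{\bar u_k}\le U.\nonumber
\end{align}

\begin{assumption}[Stability]
\label{as:stability}
There are $\ua,\oa>0$ and nonnegative functions $\sigma_t$, $\us$, $\bar U$ such that, for all $t$:\\
$(i)$ $c_t(x,u)\ge\ua\sigma_t(x)$ for all $x,u$;\\
$(ii)$ $V_t^{\bar U(R)}(x;\theta^\star)\le\oa\sigma_t(x)$ whenever $\norm{x}\le R$;\\
$(iii)$ $\sigma_t(x)\ge\us(\norm{x})$, and $\us(R)\to\infty$ as $R\to\infty$.
\end{assumption}

This is Assumption 2 of \cite{source} for the true system, with two differences. First, $\sigma_t$ may vary with time, which allows moving targets. Second, we state explicitly that the bound in $(ii)$ is attained with bounded inputs on bounded sets of states. The proofs in \cite{source} also use such a uniform input bound, and Example 3 below shows that it cannot be omitted. Since $\gamma=\oa/\ua\ge1$, the condition $M>\gamma$ implies $M\ge2$.

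\section{Algorithms and Regret Performance Guarantees}

We give two algorithms. Multi-step Certainty Equivalence MPC (MCE-MPC) explores first and then keeps one model. It tolerates any bias. Exponential Weights MPC (EW-MPC) has no exploration phase and learns while it controls. It is the better choice when the bias is small.

Both use constants $R_0,U,X,\gamma'$ and an integer $H\ge1$ with
\begin{equation}
\label{eq:design}
\begin{gathered}
\ua\,\us(R)\ge 2L(1)+1\quad\text{for all }R\ge R_0,\\
U\ge\max\{\sqrt m,\ \bar U(R_0+2\epsilon_c)\},\qquad \gamma<\gamma'<M,\\
X=c_\rho S\Big(1+\frac{U}{1-\lambda}\Big),\qquad c_\rho\lambda^HX\le1.
\end{gathered}
\end{equation}
None of them depends on $T$. All applied inputs will have norm at most $U$. We write $V_t=V_t^U$ and
\begin{equation*}
\ell_t(x)=\min_{\norm{u}\le U}c_t(x,u).
\end{equation*}

A \emph{model} is a pair $\vartheta=(\theta,z)$ with $\theta=[A,B]\in\Theta$ and $\norm{z}\le S$. Its state is simulated with the applied inputs:
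\begin{equation*}
x^\vartheta_1=z,\qquad x^\vartheta_{t+1}=Ax_t^\vartheta+Bu_t.
\end{equation*}
By Assumption \ref{as:system}.$(i)$, the true state and all model states have norm at most $X$.

We call $\vartheta$ \emph{$\Delta$-accurate after time $\tau$} if $\norm{x_t^\vartheta-x_t}\le\Delta$ for all $t>\tau$, whenever the model and the plant are driven by a common input sequence bounded by $U$. We call $\vartheta$ \emph{$\zeta$-consistent at time $t$} if
\begin{equation}
\label{eq:consistent}
V_t(x_t^\vartheta;\theta)\le\gamma'\ell_t(x_t^\vartheta)+\zeta.
\end{equation}
Unlike accuracy, consistency can be checked by the controller.

\subsection{Exploration Phase}

This phase is used by MCE-MPC only. For $T_0\ge4n$ steps it applies independent inputs, uniform on $\{\pm1\}^m$. Following \cite{hazan,source}, it computes
\begin{equation*}
N_k=\frac1{T_0-2n}\sum_{t=1}^{T_0-2n}y_{t+k+1}u_t^\top,\qquad k\in[0,2n-1].
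\end{equation*}
It then fits the impulse response:
\begin{equation}
\label{eq:fit}
\hat\theta=[\hat A,\hat B]\in\argmin_{[A,B]\in\Theta}\ \sum_{k=0}^{2n-1}\norm{A^kB-N_k}.
\end{equation}
Without controllability $\hat\theta$ may be far from $\theta^\star$, but its predictions are still accurate.

\begin{proposition}
\label{prop:estimation}
Let Assumption \ref{as:system} hold and let $\delta\in(0,1)$. There is $\Delta_0=C\sqrt{\log(2/\delta)/T_0}$ such that, with probability at least $1-\delta$, we have $\sum_{k\ge0}\norm{\hat A^k\hat B-(A^\star)^kB^\star}\le\Delta_0$ and the model $\hat\vartheta=(\hat\theta,0)$ is $\Delta_0$-accurate after time $T_0$.
\end{proposition}

\subsection{Control Phase}

The control phase is a sequence of episodes. Suppose that an episode starts at time $t$.
\begin{itemize}
\item If $\norm{y_t}>R_0+\epsilon_c$, it is a \emph{rest episode}. The input is zero for $H$ steps.
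\item Otherwise it is a \emph{planning episode}. The algorithm selects a model $\vartheta$ and applies the inputs returned by Algorithm \ref{alg:mpc}, which follows the optimal plan up to its cheapest future stage.
\end{itemize}

\begin{algorithm}[h]
\caption{$\texttt{MPC}(t,\vartheta)$, for $\vartheta=(\theta,z)$}
\label{alg:mpc}
\begin{algorithmic}[1]
\STATE Compute a minimizer $(\bar x,\bar u)$ for $V_t(x_t^\vartheta;\theta)$ in \eqref{eq:V}
\STATE Choose $j\in\argmin_{k\in[1,M-1]}c_{t+k}(\bar x_{t+k},\bar u_{t+k})$
\STATE \textbf{Output}: $\bar u_{t:t+j-1}$
\end{algorithmic}
\end{algorithm}

\subsubsection{MCE-MPC Algorithm}
Every planning episode uses $\hat\vartheta$; see Algorithm \ref{alg:mce}.

\begin{algorithm}[h]
\caption{MCE-MPC Algorithm}
\label{alg:mce}
\begin{algorithmic}[1]
\STATE Explore for $T_0$ steps and compute $\hat\vartheta=(\hat\theta,0)$ by \eqref{eq:fit}
\STATE From time $T_0+1$ to time $T$, run episodes, using $\texttt{MPC}(t,\hat\vartheta)$ in a planning episode that starts at $t$
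\end{algorithmic}
\end{algorithm}

\subsubsection{EW-MPC Algorithm}
Here $T_0=0$. Regard models as points of $\mathbb{R}^{n(n+m+1)}$, and let $\mathcal N$ be a maximal $T^{-2}$-separated set of models. Every model is within $T^{-2}$ of $\mathcal N$, and a volume comparison gives
\begin{equation}
\label{eq:net}
|\mathcal N|\le(1+4ST^2)^{n(n+m+1)}.
\end{equation}
The algorithm keeps a probability vector $q_t$ on $\mathcal N$ and updates it with learning rate $\eta=1/(8M(X+\epsilon_c)^2)$. Before planning, it discards the inconsistent models. It then selects a model whose predictions are typical of the remaining ones.

To define this selection, let $\psi_t(\vartheta)$ be the vector that lists the number $1$, the entries of $A^kx_t^\vartheta$ for $k\in[0,M-1]$, and the entries of $A^kB$ for $k\in[0,M-2]$. Its dimension is at most $d=Mn(m+1)$. Put
\begin{equation*}
\Gamma_t=\sum_{\vartheta\in\mathcal N}q_{t+1}(\vartheta)\psi_t(\vartheta)\psi_t(\vartheta)^\top.
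\end{equation*}
The selected model is an element of
\begin{equation}
\label{eq:select}
\argmin_{\vartheta:\ q_{t+1}(\vartheta)>0}\ \psi_t(\vartheta)^\top\Gamma_t^+\psi_t(\vartheta).
\end{equation}

\begin{algorithm}[h]
\caption{EW-MPC Algorithm}
\label{alg:ew}
\begin{algorithmic}[1]
\STATE Let $q_1$ be uniform on $\mathcal N$
\FOR{$t=1,\dots,T$}
\STATE Observe $y_t$ and form the probability vector\\ $\tilde q_t(\vartheta)\propto q_t(\vartheta)\exp(-\eta\norm{y_t-x_t^\vartheta}^2)$
\IF{a planning episode starts at $t$}
\STATE Let $q_{t+1}$ be $\tilde q_t$ conditioned on the set of models that are $(1/T)$-consistent at time $t$
\STATE Select $\vartheta$ by \eqref{eq:select} and call $\texttt{MPC}(t,\vartheta)$
\ELSE
\STATE $q_{t+1}=\tilde q_t$
\ENDIF
\STATE Apply the input prescribed by the current episode
\ENDFOR
\end{algorithmic}
\end{algorithm}

Exponential weighting is classical \cite{cbl}, and it is applied to sets of candidate dynamics in \cite{muehlebach}. Discarding candidates that fail a performance test is the idea of unfalsified control \cite{safonov}. The rule \eqref{eq:select} rests on the averaging identity for leverage scores used in optimal design \cite{kw}.

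\subsection{Regret Performance Guarantees}

Denote the two policies by $\pi_{\rm mce}$ and $\pi_{\rm ew}$.

\begin{theorem}[Regret of the MCE-MPC Algorithm]
\label{thm:mce}
Let Assumptions \ref{as:system} and \ref{as:stability} hold, and let $M>\gamma$. Set $T_0=\max\{4n,\lceil T^{2/(2+p)}\rceil\}$. For all $T$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation*}
R_T(\pi_{\rm mce})\le C\,T^{\frac2{2+p}}\big(\log(2/\delta)\big)^{\frac p2}.
\end{equation*}
\end{theorem}

\begin{theorem}[Regret of the EW-MPC Algorithm]
\label{thm:ew}
Let Assumptions \ref{as:system} and \ref{as:stability} hold, and let $M>\gamma$. There is a constant $\overline T$ such that, for all $T\ge\overline T$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation*}
R_T(\pi_{\rm ew})\le C\Big(T^{1-\frac p2}\big(\log(T/\delta)\big)^{\frac p2}+T\nu^p\Big).
\end{equation*}
\end{theorem}

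\begin{theorem}[Lower bound]
\label{thm:lower}
For every $\epsilon_c>0$ there are $c,\overline T>0$ with the following property. Let $T\ge\overline T$, $p\in[1,2]$ and $\nu\in[0,\epsilon_c]$. For every policy $\pi$, even one that knows all the costs in advance, there is an instance on which
\begin{equation*}
\mathbb P\big(R_T(\pi)\ge c\,\mathcal R(T,p,\nu)\big)\ge1/7.
\end{equation*}
The instance has $n=1$, $m=2$, a controllable system and convex costs. It satisfies Assumptions \ref{as:system} and \ref{as:stability} for every $M$, with $\gamma=1$ and with $\Theta,S,c_\rho,\lambda,L,\us,\bar U$ independent of $T$, $\nu$ and $\pi$.
\end{theorem}

Run EW-MPC if $T\nu^p\le T^{2/(2+p)}$, and MCE-MPC otherwise. Neither algorithm uses $\delta$, so integrating the tail bounds gives $\E R_T\le C\mathcal R(T,p,\nu)$. Regret is nonnegative, so Theorem \ref{thm:lower} gives a matching bound on the worst-case expected regret. Thus \eqref{eq:rate} is the minimax rate in $T$ and $\nu$.

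The algorithms of \cite{source} use no input bound and no rest episodes. When unconstrained plans are bounded, as in their analysis, MCE-MPC does not need these either. It can then be run without knowledge of $\ua,\oa,\us,\bar U$ or $L$.

\begin{corollary}
\label{cor:plain}
In the setting of Theorem \ref{thm:mce}, suppose that \eqref{eq:V} with $U=\infty$ has a minimizer with inputs bounded by some $\hat U(R)$ whenever $\norm{x}\le R$. Suppose this holds for all $t$ and all $\theta\in\Theta$ whose impulse response is within a fixed $\ell_1$ distance of the true one. Then, for each $\delta$ and all large $T$, the bound of Theorem \ref{thm:mce} holds for the version of MCE-MPC that uses these minimizers and never rests.
\end{corollary}

\begin{remark}
MCE-MPC solves one fitting problem of fixed size, and then one MPC problem per episode. EW-MPC solves an MPC problem for each surviving model. By \eqref{eq:net}, their number is polynomial in $T$ but exponential in $n(n+m+1)$. We do not optimize the constants $C$; the one in Theorem \ref{thm:mce} can be exponential in $n$.
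\end{remark}

\section{Regret Analysis}
\label{sec:analysis}

Let $L_0=L(\max\{X,U\})$. By \eqref{eq:design}, we can fix $\omega\in(1,2]$ such that
\begin{equation}
\label{eq:omega}
\omega^2\gamma\le\gamma',\qquad \varrho:=\max\Big\{\frac12,\ \omega^2\,\frac{\gamma'-1}{M-1}\Big\}<1.
\end{equation}
For $a,b\ge0$, convexity gives $(a+b)^p\le\omega^{p-1}a^p+(\frac{\omega}{\omega-1})^{p-1}b^p$. Since $p\le2$, Assumption \ref{as:system}.$(iii)$ implies
\begin{equation}
\label{eq:perturb}
c_t(x',u)\le\omega\,c_t(x,u)+C_\omega\norm{x-x'}^p
\end{equation}
for $\norm{x},\norm{x'}\le X$ and $\norm{u}\le U$, where $C_\omega=\omega L_0^p/(\omega-1)$. Minimizing over $u$ gives the same inequality for $\ell_t$.

Let $T_0+1=t_1<\dots<t_I\le T$ be the starting times of the episodes, and let $t_{I+1}=T+1$. For a planning episode $i$ with model $\vartheta_i=(\theta_i,z_i)$, put $W_i=[t_i,\min\{t_{i+1},T\}]$ and
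\begin{equation*}
E_i=\sum_{t\in W_i}\norm{x_t^{\vartheta_i}-x_t}^p,\qquad P_i=V_{t_i}(x_{t_i}^{\vartheta_i};\theta_i).
\end{equation*}
Each $W_i$ has at most $M$ elements, and each time lies in at most two of these sets. For a rest episode, let $E_i=0$ and let $P_i$ be the cost incurred during the episode.

During a planning episode the model state follows the plan. By \eqref{eq:perturb}, the episode therefore costs at most $2P_i+C_\omega E_i$. Since $J_T^\star\ge0$,
\begin{equation}
\label{eq:split}
R_T\le\underbrace{\sum_{t=1}^{T_0}c_t(x_t,u_t)}_{\rm Term~I}+C_\omega\underbrace{\sum_{i=1}^IE_i}_{\rm Term~II}+2\underbrace{\sum_{i=1}^IP_i}_{\rm Term~III}.
\end{equation}
As in \cite{source}, the three terms account for exploration, model error and nominal cost. The propositions below are proved in Appendix \ref{app:upper}.

\subsection{Regret of Term I}

States and inputs are bounded by $X$ and $U$, so
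\begin{equation}
\label{eq:termI}
\mathrm{Term~I}\le L_0T_0.
\end{equation}
This term is zero for EW-MPC.

\subsection{Regret of Term II}

For MCE-MPC, on the event of Proposition \ref{prop:estimation},
\begin{equation}
\label{eq:termII}
\mathrm{Term~II}\le2T\Delta_0^p.
\end{equation}

The inputs of EW-MPC need not excite the system, so the selected models need not become accurate for all inputs. We show that they predict well along the inputs that are actually applied. For this, a model close to the truth must survive every consistency test. The next result ensures that it does. It is also the reason why MCE-MPC needs no stability assumption on $\hat\theta$.

\begin{proposition}[Accurate models are consistent]
\label{prop:consistent}
Let Assumptions \ref{as:system} and \ref{as:stability} hold, and let $M>\gamma$. If a planning episode starts at $t$ and $\vartheta$ is $\Delta$-accurate after time $t-1$, then $\vartheta$ is $3MC_\omega\Delta^p$-consistent at time $t$.
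\end{proposition}

A potential argument then bounds both the weighted average of the squared prediction errors and the total weight that is discarded. The rule \eqref{eq:select} transfers the bound from the average to the selected model, even though the inputs depend on that model.

\begin{proposition}[Regret of Term II for EW-MPC]
\label{prop:ew}
Under the hypotheses of Theorem \ref{thm:ew}, for $T\ge\overline T$, EW-MPC is well defined, and with probability at least $1-\delta$,
\begin{equation*}
\mathrm{Term~II}\le C\,T^{1-\frac p2}\big(\log(T/\delta)+T\nu^2\big)^{\frac p2}.
\end{equation*}
\end{proposition}

\subsection{Regret of Term III}

We use $\ell_t(x_t)$, sampled at the starts of the episodes, as a Lyapunov function. It does not involve the model, so the model may change arbitrarily between episodes. A planning episode contracts it, up to the prediction error, because the episode stops at the cheapest stage. A rest episode contracts it because $A^\star$ is stable.

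\begin{proposition}[Regret of Term III]
\label{prop:III}
Let Assumptions \ref{as:system} and \ref{as:stability} hold, and let $M>\gamma$. On any run in which each $\vartheta_i$ is $\zeta$-consistent at time $t_i$,
\begin{equation*}
\mathrm{Term~III}\le C\,(1+T\zeta+\mathrm{Term~II}).
\end{equation*}
\end{proposition}

Applying this with the exact model and $T_0=0$ shows that $J_T^\star\le C$. Hence only a constant was lost by dropping $J_T^\star$ in \eqref{eq:split}.

\subsection{Proofs of the Main Results}

\begin{proof}[Proof of Theorem \ref{thm:mce}]
If $T\le T_0$, then $R_T\le L_0T_0$ and the claim follows. Otherwise, consider the event of Proposition \ref{prop:estimation}. By Proposition \ref{prop:consistent}, Proposition \ref{prop:III} applies with $\zeta=C\Delta_0^p$. With \eqref{eq:split}--\eqref{eq:termII}, this gives
\begin{equation*}
R_T\le C\big(T_0+T\,(\log(2/\delta)/T_0)^{p/2}\big).
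\end{equation*}
The choice of $T_0$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ew}]
By construction, Proposition \ref{prop:III} applies with $\zeta=1/T$. Hence $R_T\le C(1+\mathrm{Term~II})$. Now use Proposition \ref{prop:ew} and $(a+b)^{p/2}\le a^{p/2}+b^{p/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The larger of the two terms in \eqref{eq:rate} is at least $\mathcal R/2$. Apply the corresponding part of Proposition \ref{prop:lower} below.
\end{proof}

\section{Examples}
\label{sec:examples}

Three examples show that the rate, the preview condition and the input bound are each needed. The proofs are in Appendix \ref{app:lower}.

\textit{Example 1:} Let $x_1=0$ and
\begin{equation}
\label{eq:hard}
\begin{gathered}
x_{t+1}=u_t[1]+b\,u_t[2],\\
c_t(x,u)=|x|^p+(u[2]-r_t)^2,
\end{gathered}
\end{equation}
where $b\in[-1,1]$ is unknown and $r_t\in[0,1]$ is known. The second input must follow a reference, and the first must cancel its effect on the state. The input $(-br_t,r_t)$ does both, so $J_T^\star=0$. Assumption \ref{as:stability} holds with $\sigma_t(x)=|x|^p$, $\ua=\oa=1$ and $\bar U=\sqrt2$. Also $A^\star=0$, and $c_t^{1/p}$ is $1$-Lipschitz in $x$. For $p=2$ the cost is quadratic.

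\begin{proposition}
\label{prop:lower}
There are $c,\overline T>0$, depending only on $\epsilon_c$, such that the following hold in Example 1 for all $T\ge\overline T$ and every policy.\\
$(a)$ For some $b$, some $(r_t)$ and some noise satisfying Assumption \ref{as:system}.$(ii)$, we have $R_T\ge c\min\{T\nu^p,T^{2/(2+p)}\}$ with probability at least $1/4$.\\
$(b)$ For some $b$, some $(r_t)$ and some independent zero-mean noise bounded by $\epsilon_c$, we have $R_T\ge c\,T^{1-p/2}(\log T)^{p/2}$ with probability at least $1/7$.
\end{proposition}

In $(a)$, a sensor bias hides $b$ unless the controller pays to leave the reference. In $(b)$, the reference grows geometrically, so the task becomes more sensitive to $b$ as fast as $b$ is learned. We take the use of geometric growth from the linear bandit lower bound of Li, Wang and Zhou \cite{li}.

\textit{Example 2:} Given $\gamma>M$, let $a=\gamma/M-1$. Consider the delay line with $n=M$, $m=1$, $x_1=0$ and
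\begin{equation*}
x_{t+1}=(x_t[2],\dots,x_t[M],u_t).
\end{equation*}
Let $\sigma(x)=1+\operatorname{dist}(x,[-1,1]^M)$ and
\begin{equation*}
c_t(x,u)=\sigma(x)+a\min\{1,|x[1]-r_t|\},\quad r_t\in\{\pm1\}.
\end{equation*}
The zero input does not increase $\sigma$, so $V_t\le M(\sigma+a)\le\gamma\sigma$. Thus both assumptions hold, with $\ua=1$ and $\oa=\gamma$.

\begin{proposition}
\label{prop:preview}
In Example 2, every policy with preview $M$ has $\E R_T\ge a(T-M)/2$ for some $(r_t)$, even if the system is known and there is no noise.
\end{proposition}

\textit{Example 3:} Use the system of Example 1 with $\epsilon_c>0$ and the cost $|x|+\min\{1,|u[2]-r|\}$. Both assumptions hold with $p=\gamma=1$, and only $\bar U$ depends on $r$.

\begin{proposition}
\label{prop:input}
In Example 3, for every $T\ge2$ there is an $r$ such that every policy has $\mathbb P(R_T\ge T-1)\ge1/2$ for some $b$ and some zero-mean noise bounded by $\epsilon_c$.
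\end{proposition}

\section{Conclusion}

We have determined the minimax dynamic regret of learning predictive control with a fixed preview, as a function of the horizon, the regularity of the costs and the bias of the noise. The rate $T^{2/3}$ is optimal for Lipschitz costs with biased measurements. It improves to $\sqrt T$ for smooth costs, to $\sqrt{T\log T}$ for unbiased measurements, and to $\log T$ when both hold. We leave open the boundary case $M=\gamma$, the optimal dependence on the dimensions, and whether the rate of EW-MPC can be attained without enumerating models.

\appendices

\section{Proofs of the Upper Bounds}
\label{app:upper}

\subsection{Proof of Proposition \ref{prop:estimation}}

\begin{proof}
Condition on the noise sequence, which is independent of the exploration inputs. Let $G_k=(A^\star)^kB^\star$ and $Y=X+\epsilon_c$. The inputs are independent, with mean zero and identity covariance, so $\E N_k=G_k$.

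Replace one input $u_s$ by another element of $\{\pm1\}^m$. The norms of the resulting changes in the states sum to at most $2\sqrt m\sum_k\norm{G_k}\le2X$. The change in the factor $u_s^\top$ alters an entry of one summand of $N_k$ by at most $2Y$. Hence each entry of $N_k$ changes by at most $4Y/(T_0-2n)\le8Y/T_0$.

By McDiarmid's inequality, an entry deviates from its mean by more than $h$ with probability at most $2\exp(-h^2T_0/(32Y^2))$. There are $2n^2m$ entries in total. With probability at least $1-\delta$, all of them deviate by at most
\begin{equation*}
h=Y\sqrt{32\log(4n^2m/\delta)/T_0}.
\end{equation*}
Let $F_k=\hat A^k\hat B-G_k$. Since $\theta^\star$ is feasible in \eqref{eq:fit}, on this event
\begin{equation*}
\sum_{k<2n}\norm{F_k}\le2\sum_{k<2n}\norm{N_k-G_k}\le4n\sqrt{nm}\,h.
\end{equation*}

We now extend the bound to all $k$. For a power series, let $\norm{\cdot}_1$ be the sum of the norms of its coefficients. This norm is submultiplicative. Define
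\begin{align*}
F(z)&=\sum_{k\ge0}F_kz^k=(I-z\hat A)^{-1}\hat B-(I-zA^\star)^{-1}B^\star,\\
Q(z)&=\det(I-z\hat A)\det(I-zA^\star)=\prod_{l=1}^{2n}(1-\lambda_lz).
\end{align*}
Assumption \ref{as:system}.$(i)$ gives $|\lambda_l|\le\lambda$. Thus $\norm{Q}_1\le(1+\lambda)^{2n}$ and $\norm{1/Q}_1\le(1-\lambda)^{-2n}$. By Cramer's rule, $QF$ is a polynomial of degree less than $2n$, so its coefficients involve only $F_0,\dots,F_{2n-1}$. Therefore
\begin{equation*}
\norm{F}_1\le\norm{1/Q}_1\norm{QF}_1\le\Big(\frac{1+\lambda}{1-\lambda}\Big)^{2n}\sum_{k<2n}\norm{F_k}\le Ch.
\end{equation*}
Finally, for any inputs bounded by $U$ and any $t>T_0$,
\begin{equation*}
\norm{x_t^{\hat\vartheta}-x_t}\le c_\rho S\lambda^{T_0}+U\norm{F}_1\le C\sqrt{\log(2/\delta)/T_0}.\qedhere
\end{equation*}
\end{proof}

\subsection{Proof of Proposition \ref{prop:consistent}}

\begin{proof}
A planning episode starts at $t$, so $\norm{x_t}\le R_0+2\epsilon_c$. By Assumption \ref{as:stability} and \eqref{eq:design}, there are $M$ inputs bounded by $U$ whose cost on the true system, starting from $x_t$, is at most $\oa\sigma_t(x_t)\le\gamma\ell_t(x_t)$.

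Append these inputs to $u_{1:t-1}$. Along the resulting sequence, the model state and the true state differ by at most $\Delta$ at all times in $[t,t+M-1]$. Apply \eqref{eq:perturb} to each stage, and then to $\ell_t$:
\begin{align*}
V_t(x_t^\vartheta;\theta)&\le\omega\gamma\,\ell_t(x_t)+MC_\omega\Delta^p\\
&\le\omega^2\gamma\,\ell_t(x_t^\vartheta)+(M+\omega\gamma)C_\omega\Delta^p.
\end{align*}
The claim follows from $\omega^2\gamma\le\gamma'$ and $\omega\gamma\le2M$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:ew}}

\begin{proof}
Write $e_t(\vartheta)=x_t^\vartheta-x_t$, so that $\norm{e_t(\vartheta)}\le2X$. Let
\begin{equation*}
D_t=\sum_{\vartheta}q_t(\vartheta)\norm{e_t(\vartheta)}^2.
\end{equation*}
Let $\mu_t$ be the $\tilde q_t$-mass discarded at time $t$, with $\mu_t=0$ if no planning episode starts at $t$.

\textit{Step 1: one model always survives.}
Let $\vartheta^\circ=(\theta^\circ,z^\circ)\in\mathcal N$ be within $T^{-2}$ of $(\theta^\star,x_1)$. For any inputs bounded by $U$,
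\begin{equation*}
e_{t+1}(\vartheta^\circ)=A^\circ e_t(\vartheta^\circ)+(A^\circ-A^\star)x_t+(B^\circ-B^\star)u_t.
\end{equation*}
Hence, for all $t\ge1$,
\begin{equation}
\label{eq:neterr}
\norm{e_t(\vartheta^\circ)}\le\Delta^\circ:=\frac{c_\rho}{T^2}\Big(1+\frac{X+U}{1-\lambda}\Big).
\end{equation}
Choose $\overline T\ge3$ so that $3MC_\omega(\Delta^\circ)^p\le1/T$ for $T\ge\overline T$. By Proposition \ref{prop:consistent}, $\vartheta^\circ$ is never discarded. Thus $\mu_t<1$ and the algorithm is well defined.

\textit{Step 2: the average error and the discarded mass.}
Define
\begin{align*}
g_t(\vartheta)&=\norm{y_t-x_t^\vartheta}^2-\norm{\epsilon_t}^2=\norm{e_t(\vartheta)}^2-2e_t(\vartheta)^\top\epsilon_t,\\
Z_t&=\sum_\vartheta q_t(\vartheta)\exp(-\eta g_t(\vartheta)).
\end{align*}
Since $\vartheta^\circ$ survives,
\begin{equation*}
1\ge q_{T+1}(\vartheta^\circ)=\frac1{|\mathcal N|}\prod_{t=1}^T\frac{\exp(-\eta g_t(\vartheta^\circ))}{Z_t(1-\mu_t)}.
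\end{equation*}
By \eqref{eq:neterr}, $\eta\sum_tg_t(\vartheta^\circ)\le C$. Taking logarithms and using $-\log(1-\mu)\ge\mu$, we obtain
\begin{equation}
\label{eq:potential}
\sum_{t=1}^T(\mu_t-\log Z_t)\le\log|\mathcal N|+C.
\end{equation}

Let $\E_t$ denote expectation given $\epsilon_{1:t-1}$. Both $q_t$ and $e_t(\cdot)$ are functions of $\epsilon_{1:t-1}$. Fix $\vartheta$ and let $a=\norm{e_t(\vartheta)}$. The variable $e_t(\vartheta)^\top\epsilon_t$ has absolute value at most $a\epsilon_c$ and conditional mean at most $a\nu$. Therefore
\begin{align*}
\E_t\exp(-\eta g_t(\vartheta))&\stackrel{(a)}{\le}\exp(-\eta a^2+2\eta\nu a+2\eta^2\epsilon_c^2a^2)\\
&\stackrel{(b)}{\le}\exp(4\eta\nu^2-\eta a^2/2)\\
&\stackrel{(c)}{\le}\exp(4\eta\nu^2)\,(1-\eta a^2/4).
\end{align*}
Step $(a)$ is Hoeffding's lemma. Step $(b)$ uses $2\nu a\le a^2/4+4\nu^2$ and $2\eta\epsilon_c^2\le1/4$. Step $(c)$ uses $\eta a^2\le1$ and $\exp(-s)\le1-s/2$ for $0\le s\le1$.

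Averaging over $q_t$ gives $\E_tZ_t\le\exp(4\eta\nu^2-\eta D_t/4)$. So the products $\prod_{s\le t}Z_s\exp(\eta D_s/4-4\eta\nu^2)$ form a nonnegative supermartingale with initial value $1$. By Markov's inequality, with probability at least $1-\delta$,
\begin{equation*}
\sum_{t=1}^T(\log Z_t+\eta D_t/4)\le4\eta\nu^2T+\log(1/\delta).
\end{equation*}
Adding \eqref{eq:potential} and using \eqref{eq:net}, on this event
\begin{equation}
\label{eq:average}
\sum_{t=1}^T(D_t+\mu_t)\le C\big(\log(T/\delta)+T\nu^2\big).
\end{equation}

\textit{Step 3: the selected model.}
Fix a planning episode $i$, and abbreviate $q=q_{t_i+1}$, $\psi=\psi_{t_i}$ and $\Gamma=\Gamma_{t_i}$. We have
\begin{equation*}
\sum_\vartheta q(\vartheta)\psi(\vartheta)^\top\Gamma^+\psi(\vartheta)=\operatorname{tr}(\Gamma^+\Gamma)\le d.
\end{equation*}
So the minimum in \eqref{eq:select} is at most $d$. Since $q(\vartheta_i)>0$, the vector $\psi(\vartheta_i)$ lies in the range of $\Gamma$. The Cauchy--Schwarz inequality gives, simultaneously for all vectors $v$,
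\begin{equation}
\label{eq:leverage}
(v^\top\psi(\vartheta_i))^2\le d\,v^\top\Gamma v=d\sum_\vartheta q(\vartheta)(v^\top\psi(\vartheta))^2.
\end{equation}
Let $t=t_i+k\in W_i$, so that $k\le M-1$. For every model,
\begin{equation*}
e_t(\vartheta)=A^kx^\vartheta_{t_i}+\sum_{l=0}^{k-1}A^lB\,u_{t-1-l}-x_t.
\end{equation*}
On a given run, the applied inputs and $x_t$ are common to all models. Hence each coordinate of $e_t(\vartheta)$ equals $v^\top\psi(\vartheta)$ for a vector $v$ that is the same for all $\vartheta$. This vector depends on the run, which is allowed because \eqref{eq:leverage} holds for every $v$. Summing over the coordinates,
\begin{equation}
\label{eq:transfer}
\norm{e_t(\vartheta_i)}^2\le d\sum_\vartheta q(\vartheta)\norm{e_t(\vartheta)}^2,\qquad t\in W_i.
\end{equation}

\textit{Step 4: comparing $q$ with $q_t$.}
The choice of $\eta$ gives $\eta\norm{y_s-x_s^\vartheta}^2\le1/(2M)$. So $\tilde q_s$ and $q_s$ agree within a factor $\exp(1/(2M))$ for every $s$.

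If $t\in W_i$ and $t>t_i$, then $q_t$ is obtained from $q$ by the updates at times $t_i+1,\dots,t-1$. There are fewer than $M$ of these, and none discards a model. Hence $q\le2q_t$, and the sum in \eqref{eq:transfer} is at most $2D_t$.

If $t=t_i$, then $(1-\mu_t)q\le\tilde q_t\le2q_t$. Thus $q\le2q_t+\mu_tq$, and the sum is at most $2D_t+4X^2\mu_t$.

Each time lies in at most two sets $W_i$. Summing over the planning episodes,
\begin{equation*}
\sum_i\sum_{t\in W_i}\norm{e_t(\vartheta_i)}^2\le4d\sum_{t=1}^T(D_t+X^2\mu_t).
\end{equation*}
The left side has at most $2T$ terms. By H\"older's inequality,
\begin{equation*}
\mathrm{Term~II}\le(2T)^{1-\frac p2}\Big(4d\sum_{t=1}^T(D_t+X^2\mu_t)\Big)^{\frac p2},
\end{equation*}
and \eqref{eq:average} completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:III}}

\begin{proof}
Let $s_i=\ell_{t_i}(x_{t_i})$. We show that
\begin{align}
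P_i&\le C(s_i+\zeta+E_i), && i\le I,\label{eq:P}\\
s_{i+1}&\le\varrho\,s_i+C(\zeta+E_i), && i<I.\label{eq:contract}
\end{align}

Consider a planning episode that starts at $t=t_i$, with plan $(\bar x,\bar u)$ and index $j$. Let $\bar c_k=c_{t+k}(\bar x_{t+k},\bar u_{t+k})$ and $a=\ell_t(x_t^{\vartheta_i})$. By \eqref{eq:consistent} and \eqref{eq:perturb},
\begin{equation*}
P_i=\sum_{k=0}^{M-1}\bar c_k\le\gamma'a+\zeta,\qquad a\le\omega s_i+C_\omega E_i.
\end{equation*}
This proves \eqref{eq:P}. Since $\bar c_0\ge a$ and $\bar c_j$ is the smallest of the other $M-1$ terms,
\begin{equation*}
\bar c_j\le\frac{(\gamma'-1)a+\zeta}{M-1}.
\end{equation*}
If $i<I$, then $t_{i+1}=t+j\in W_i$ and $\bar x_{t+j}=x^{\vartheta_i}_{t+j}$. Hence
\begin{align*}
s_{i+1}&\le c_{t+j}(x_{t+j},\bar u_{t+j})\le\omega\bar c_j+C_\omega E_i\\
&\le\omega^2\frac{\gamma'-1}{M-1}\,s_i+C(\zeta+E_i),
\end{align*}
which gives \eqref{eq:contract} by \eqref{eq:omega}.

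Now consider a rest episode. Here $\norm{x_{t_i}}>R_0$, so $s_i\ge2L(1)+1$ by Assumption \ref{as:stability} and \eqref{eq:design}. Thus $P_i\le HL_0\le HL_0s_i$. If $i<I$, then $\norm{x_{t_{i+1}}}\le c_\rho\lambda^HX\le1$, and
\begin{equation*}
s_{i+1}\le c_{t_{i+1}}(x_{t_{i+1}},0)\le L(1)\le s_i/2.
\end{equation*}
So \eqref{eq:P} and \eqref{eq:contract} hold in this case too.

Sum \eqref{eq:contract} over $i$. Since $s_1\le L_0$ and $I\le T$,
\begin{equation*}
(1-\varrho)\sum_{i=1}^Is_i\le L_0+C\Big(T\zeta+\sum_{i=1}^IE_i\Big).
\end{equation*}
Summing \eqref{eq:P} now gives the claim.
\end{proof}

\subsection{Proof of Corollary \ref{cor:plain}}

\begin{proof}
Let $X_0=c_\rho S(1+\sqrt m/(1-\lambda))$ and $\bar s=L(X_0)+1$. After exploration $\norm{x_{t_1}}\le X_0$, so $s_1\le\bar s$ for any design constants. Choose them so that, in addition to \eqref{eq:design}, $\ua\,\us(R)>\bar s$ for all $R\ge R_0$ and $U\ge\hat U(R_0+1)$. Run Algorithm \ref{alg:mce}, using the unconstrained minimizer whenever it is feasible.

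Consider the event of Proposition \ref{prop:estimation}. On it, \eqref{eq:contract} holds with $\zeta+E_i\le C\Delta_0^p$, and $\Delta_0\to0$ as $T\to\infty$. For large $T$, therefore, $\hat\theta$ is covered by the hypothesis, $\Delta_0\le1$, and $s_{i+1}\le\varrho s_i+(1-\varrho)\bar s$.

By induction $s_i\le\bar s$ for all $i$. This gives $\norm{x_{t_i}}<R_0$, so no rest episode occurs. It also gives $\norm{x^{\hat\vartheta}_{t_i}}\le R_0+1$, so the unconstrained minimizer is always feasible. The two versions of the algorithm thus coincide on the event used in the proof of Theorem \ref{thm:mce}.
\end{proof}

\section{Proofs of the Results in Section \ref{sec:examples}}
\label{app:lower}

\subsection{Proof of Proposition \ref{prop:lower}}

We use Le Cam's two-point method. For probability densities $P$ and $Q$, let $\mathcal A(P,Q)=\int\sqrt{PQ}$. Their total variation distance is at most $\sqrt{2(1-\mathcal A(P,Q))}$. Consequently, for disjoint events $F$ and $F'$,
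\begin{equation}
\label{eq:lecam}
\mathcal A(P,Q)\ge7/8\ \Longrightarrow\ P(F)+Q(F')\le3/2.
\end{equation}
Let $f_a(z)=a^{-1}\cos^2(\pi z/(2a))$ for $|z|\le a$, and $f_a(z)=0$ otherwise. This is a symmetric density. Its square root is absolutely continuous, and its derivative has squared $L^2$ norm $\pi^2/(4a^2)$. Hence
\begin{align}
\mathcal A(f_a,f_a(\cdot+s))&=1-\tfrac12\big\lVert\sqrt{f_a}-\sqrt{f_a(\cdot+s)}\big\rVert_{L^2}^2\nonumber\\
&\ge1-\frac{\pi^2s^2}{8a^2}.\label{eq:shift}
\end{align}
Below, the $\xi_t$ are independent with density $f_{\epsilon_c/2}$, and $\Lambda=\pi^2/(2\epsilon_c^2)$.

\begin{lemma}
\label{lem:affinity}
Let $P$ and $Q$ be the laws of $z_{1:k}$ under $z_l=h_l(z_{1:l-1})+\xi_l$ and $z_l=h'_l(z_{1:l-1})+\xi_l$, respectively. If $\sum_l(h_l-h_l')^2\le\tau$ along every sequence, then $\mathcal A(P,Q)\ge1-\Lambda\tau$.
\end{lemma}

\begin{proof}
We may assume $\Lambda\tau<1$. Use induction on $k$, the case $k=0$ being trivial. The first shift $s=h_1-h_1'$ is a constant. For each $z_1$, the two conditional laws of $z_{2:k}$ have affinity at least $1-\Lambda(\tau-s^2)$. By \eqref{eq:shift},
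$\mathcal A(P,Q)\ge(1-\Lambda s^2)(1-\Lambda(\tau-s^2))\ge1-\Lambda\tau$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Here $R_T=J_T$, and we set $\epsilon_1=0$. In each part we fix a reference, a threshold $K$ and a prior on $b$, none of which depends on the policy. We bound $\mathbb P(J_T>K)$ from below on average over the prior. By conditioning on the random choices of the policy, it suffices to treat deterministic policies.

We may also assume that, along every observation sequence,
\begin{equation}
\label{eq:budget}
\sum_{t=1}^T(u_t[2]-r_t)^2\le K.
\end{equation}
Indeed, modify the policy to play $(0,r_t)$ from the first time that its input would violate \eqref{eq:budget}. A run of the original policy with $J_T\le K$ is unchanged, so the modification does not increase $\mathbb P(J_T>K)$.

\textit{Part $(a)$.} Assume $\nu>0$ and $T\ge8$. Let $r_t=1$ and
\begin{gather*}
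\Delta=\min\{\nu/2,\ T^{-1/(2+p)}\},\qquad K=c_1T\Delta^p,\\
c_1=\min\{1/16,\ 1/(32\Lambda)\}.
\end{gather*}
Let $b=\pm\Delta$ with equal probability, and let $\epsilon_t=\xi_t-b$ for $t\ge2$. For each value of $b$, this noise satisfies Assumption \ref{as:system}.$(ii)$, and
\begin{equation*}
y_{t+1}=u_t[1]+b\,(u_t[2]-1)+\xi_{t+1}.
\end{equation*}
By \eqref{eq:budget}, Lemma \ref{lem:affinity} applies to the two laws $P_\pm$ of $y_{2:T}$ with $\tau=4\Delta^2K\le4c_1$. Thus $\mathcal A(P_+,P_-)\ge7/8$.

An observation sequence determines the inputs, and hence the costs $J_\pm$ of these inputs for $b=\pm\Delta$. By convexity,
\begin{equation*}
|u[1]+\Delta u[2]|^p+|u[1]-\Delta u[2]|^p\ge2|\Delta u[2]|^p.
\end{equation*}
By \eqref{eq:budget}, at most $4K\le T/4$ times have $u_t[2]<1/2$. So more than $T/2$ times $t\le T-1$ have $u_t[2]\ge1/2$, and
\begin{equation*}
J_++J_->T(\Delta/2)^p\ge2K.
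\end{equation*}
The events $\{J_+\le K\}$ and $\{J_-\le K\}$ are therefore disjoint. By \eqref{eq:lecam}, $\mathbb P(J_T>K)\ge1/4$ under the prior. Finally, $K\ge(c_1/4)\min\{T\nu^p,T^{2/(2+p)}\}$.

\textit{Part $(b)$.} Let $\epsilon_t=\xi_t$ for $t\ge2$, and let $b$ have density $f_1$. Define
\begin{gather*}
\kappa=\frac{\log T}{4T},\qquad r_t=\min\{1,\ \exp(-\kappa(T-t)/2)\},\\
c_2=\min\{1,(64\Lambda)^{-1/2}\},\quad h=\frac{c_2\sqrt\kappa}4,\quad K=\frac{Th^p}{16}.
\end{gather*}
We have $r_t^2\ge T^{-1/4}$ and $h^p\le\sqrt\kappa$. So, once $T$ exceeds an absolute constant, all $t\le T$ satisfy
\begin{equation}
\label{eq:largeT}
K\le\frac{r_t^2}\kappa,\qquad h^p\le\frac{r_t^2}4,\qquad\frac{\pi^2\kappa}{8r_t^2}\le\frac1{16}.
\end{equation}

Fix $t\le T-1$, and let $s=4h/r_t=c_2\sqrt\kappa/r_t$. Summing a geometric series gives $\sum_{k<t}r_k^2\le r_t^2/\kappa$. With \eqref{eq:budget} and \eqref{eq:largeT},
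\begin{equation*}
\sum_{k<t}u_k[2]^2\le2r_t^2/\kappa+2K\le4r_t^2/\kappa.
\end{equation*}
Let $P_\beta$ be the density of $y=y_{2:t}$ when $b=\beta$. Lemma \ref{lem:affinity}, with $\tau=4s^2r_t^2/\kappa=4c_2^2$, gives $\mathcal A(P_\beta,P_{\beta+s})\ge15/16$ for all $\beta$.

Let $P$ be the law of $(b,y)$ and $Q$ the law of $(b-s,y)$. Their densities are $f_1(\beta)P_\beta(y)$ and $f_1(\beta+s)P_{\beta+s}(y)$. By \eqref{eq:shift} and \eqref{eq:largeT}, $\mathcal A(P,Q)\ge(15/16)^2\ge7/8$.

The input $u_t$ is a function of $y$. Define
\begin{align*}
F_t&=\{(\beta,y):\ u_t[2]\ge r_t/2,\ \ |u_t[1]+\beta u_t[2]|<h\},\\
F_t'&=\{(\beta,y):\ (\beta+s,y)\in F_t\}.
\end{align*}
A point in both sets would satisfy $2h>s\,u_t[2]\ge sr_t/2=2h$, so the sets are disjoint. Also $Q(F_t')=P(F_t)$. By \eqref{eq:lecam}, $P(F_t)\le3/4$.

If $(b,y)\notin F_t$, then \eqref{eq:largeT} gives
\begin{equation*}
(u_t[2]-r_t)^2+|x_{t+1}|^p\ge h^p.
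\end{equation*}
Let $N$ count the times $t\le T-1$ at which this inequality holds. Then $J_T\ge h^pN$, $N\le T-1$ and $\E N\ge(T-1)/4$. The last two facts imply $\mathbb P(N>(T-1)/8)\ge1/7$. On that event $J_T>K$, and $K\ge c\,T^{1-p/2}(\log T)^{p/2}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:preview}}

\begin{proof}
Draw the $r_t$ independently and uniformly from $\{\pm1\}$. For $t\le M$ we have $x_t[1]=0$, so every policy pays at least $1+a$. For $t>M$ we have $x_t[1]=u_{t-M}$, which is chosen before $c_t$ is revealed. Every real number is at distance at least $1$ from one of $\pm1$, so the expected cost at time $t$ is at least $1+a/2$.

The sequence $u_t=r_{t+M}$ pays $1+a$ for $t\le M$ and $1$ afterwards. So the regret is at least $a(T-M)/2$ on average over $(r_t)$, and hence for some $(r_t)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:input}}

\begin{proof}
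Again $J_T^\star=0$, and it suffices to treat deterministic policies under a prior. Let $r>1$ and let $b$ be uniform on the unit interval. Let $\epsilon_1=0$, and let $\epsilon_{2:T}$ be independent and uniform on $(-\epsilon_c,\epsilon_c)$. The joint density of $(b,y_{2:T})$ is at most $(2\epsilon_c)^{-(T-1)}$.

Suppose that $J_T<T-1$. Then $|x_t|\le T$ and $|y_t|\le T+\epsilon_c$ for all $t\le T$. Moreover, some $t\le T-1$ has $u_t[2]>r-1$. The first such $t$ and its input are determined by $y_{2:T}$. The constraint $|u_t[1]+bu_t[2]|\le T$ then confines $b$ to an interval of length at most $2T/(r-1)$. Therefore
\begin{equation*}
\mathbb P(J_T<T-1)\le\Big(1+\frac T{\epsilon_c}\Big)^{T-1}\frac{2T}{r-1},
\end{equation*}
which is at most $1/2$ for large $r$.
\end{proof}

\end{document}
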